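\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\def\va{\varepsilon}
\def\PP{\mathbf{P}}\def\EE{\mathbf{E}}\def\BB{\mathbf{B}}
\def\<{\langle}\def\>{\rangle}
\def\proof{\noindent{\it Proof.~}}\def\qed{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Optimal drift estimation for the CIR type model}
\smallskip
\centerline{\Large\bf with $\alpha$-stable noises when zero is attainable\footnote{\textit{MSC}:
60G52; 60G18; 62M05. \textit{Keywords}: CIR model, $\alpha$-stable, local time, optimal rate,
local asymptotic mixed normality.}}
\bigskip

{\narrower{\narrower
\noindent{\bf Abstract.} The constant term of the drift in the CIR type model with noise
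$\va y^{1/q}dz_0$ is estimated from $n$ observations on $[0,1]$, in the endpoint case
$1/q+1/\alpha=1$. For paths that reach zero, the usual rate $n^{1/\alpha-1/2}$ is shown to be
optimal exactly when the zero set has dimension $\theta<2/\alpha-1$. For $\theta>2/\alpha-1$ the
optimal rate is $n^{\theta/2}$, which improves as $\va$ grows, and the likelihood is locally
asymptotically mixed normal with information proportional to the local time at zero.
\par}\par}

\section{Introduction}

The Cox-Ingersoll-Ross (CIR) diffusion reaches zero exactly when the Feller condition fails. Its
statistical behaviour changes at the same threshold, because the information on the constant term
of the drift becomes infinite at the first zero; see \cite{O98}. We ask what replaces this
dichotomy in the jump model
\begin{equation}\label{1.1}
dy(t)=(a_1-a_2y(t))dt+a_3\va\,y(t-)^{1/q}dz_0(t),\qquad y(0)=x_0>0.
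\end{equation}
Here $z_0$ is the centred stable process with L\'evy measure $z^{-1-\alpha}1_{\{z>0\}}dz$ and
$1<\alpha<2$. For $1/q+1/\alpha\ge1$ the equation has a pathwise unique nonnegative strong
solution \cite[Corollary 4.3]{LM11}. The data are the values $y(t_k)$ at $t_k=k/n$, $0\le k\le n$.

Yang \cite{Y17} studied a maximum likelihood type estimator for \eqref{1.1} as $\va\to0$ and
$n\to\infty$. Its rate for the drift is $\va^{-1}n^{1/\alpha-1/2}$, and the information on $a_1$ is
proportional to the integral of $y^{-2/q}$ along the limiting path. What becomes of this rate when
$\va$ is fixed and large enough to take the path to zero, where the integrand is infinite? Near a
small level $u$, and during a time $u$, the drift moves the process by about $u$ and the noise by
about $\va u^{1/q+1/\alpha}$. So the noise competes with the drift at zero only at the endpoint
$1/q+1/\alpha=1$ of the range in \cite{Y17}. This is the case treated here.

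For fixed noise, the rate $n^{1/\alpha-1/2}$ was obtained by Masuda \cite{M19} for nondegenerate
equations with symmetric locally stable noise; see also \cite{KM26}. Bayraktar and Cl\'ement
\cite{BC25} obtained it for \eqref{1.1} with $q=\alpha$, where zero is never reached, and left its
optimality open. Local asymptotic mixed normality (LAMN) was proved in \cite{CGN19} for a constant
noise coefficient. The Hellinger estimates of \cite{C23} allow a variable coefficient, but it must
be bounded away from zero and the noise must be symmetric. For the CIR diffusion, the recent work
\cite{N26} proves local asymptotic normality under the strict Feller condition. None of these
results applies to a path that visits zero. On the probabilistic side, put
\begin{equation}\label{1.2}
\sigma:=\Gamma(-\alpha)(a_3\va)^\alpha,\qquad b:=a_1/\sigma .
\end{equation}
Berestycki, D\"oring, Mytnik and Zambotti \cite{BDMZ} showed that the endpoint equation with
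$a_2=0$ reaches zero if and only if $b<\Gamma(\alpha)$.

For such $b$, let $\theta\in(0,1)$ solve $\Gamma(\alpha-\theta)/\Gamma(1-\theta)=b$. This is the
dimension of the zero set. Our \textit{main results}, Theorems \ref{t1}--\ref{t3}, show that the
optimal rate for $a_1$ on the paths that reach zero is $n^{\max(\theta,\,2/\alpha-1)/2}$, with an
extra factor $\sqrt{\log n}$ when the two exponents agree. Thus \textit{the Feller threshold splits
in two}. Zero is reached for $b<\Gamma(\alpha)$, but the rate changes only for
\[
b\le b_*:=\Gamma(\alpha+1-2/\alpha)/\Gamma(2-2/\alpha).
\]
For $\alpha=3/2$ these thresholds are about $0.886$ and $0.685$. Below $b_*$, \textit{more noise
gives a faster rate}, with exponent tending to $1/2$ as $\va\to\infty$. In that regime we prove
LAMN, and we attain the rate by counting small observations, without knowing $a_2$ or $a_3$.

The main difficulty is to bound the Fisher information of a transition law that is not explicit,
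uniformly up to the boundary. We split this law at the first zero. The part after it is handled by
Mellin transforms. For the killed part we reveal the positions of the process after a sequence of
marked jumps, chosen by a rule that does not involve the parameter. The theorems are stated in
Section 2 and proved in Section 3. Two lemmas used there are proved in Section 4.

\section{Main results}

We begin with the notation. Put $\beta=1-1/\alpha$, $\theta_*=2/\alpha-1=1-2\beta$,
$w(x)=(1+x)^{-\beta}$ and
\begin{equation}\label{2.1}
G(s):=\frac{\Gamma(\alpha+s)}{\Gamma(1+s)}
=\frac{\alpha-1}{\Gamma(2-\alpha)}\int_0^\infty\big(1-e^{-(s+1)v}\big)\frac{e^v\,dv}{(e^v-1)^\alpha},
\qquad \mathrm{Re}\,s>-\alpha .
\end{equation}
On the real axis $G'>0$, $G(-1)=0$ and $G(0)=\Gamma(\alpha)$. Hence $G(-\theta(b))=b$ defines a
smooth decreasing map $b\mapsto\theta(b)$ from $(0,\Gamma(\alpha))$ onto $(0,1)$.

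\begin{condition}\label{c1}
We have $1/q=\beta$. The constants $x_0,\va,a_3>0$ and $a_2\in\mathbb R$ do not depend on $n$. The
true value $\bar b$ of $b$ is an interior point of a compact interval
$\BB\subset(0,\Gamma(\alpha))$.
\end{condition}

This condition is assumed throughout, and $\alpha$ is known. We write $\PP_b$ for the law under
$b$. Unless another value is specified, $b=\bar b$ and $\theta=\theta(\bar b)$. Define
\[
r_n^2:=\begin{cases}n^{\theta_*},&\theta<\theta_*,\\ n^{\theta_*}\log n,&\theta=\theta_*,\\
n^{\theta},&\theta>\theta_*,\end{cases}
\qquad\quad \Omega_0:=\{y(t)=0\text{ for some }t<1\}.
\]
The event $\Omega_0$ has positive probability by Lemma \ref{l2}.

Let $\Theta(t)=\int_0^te^{a_2s}ds$. It\^o's formula and a deterministic time change give
$y(t)=\sigma e^{-a_2t}X(\Theta(t))$, where
\begin{equation}\label{2.2}
dX(t)=b\,dt+X(t-)^\beta dZ(t)
\end{equation}
and $Z$ is the stable process with $\EE e^{-\lambda Z(1)}=e^{\lambda^\alpha}$. By uniqueness, $X$ is
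strong Markov and self-similar: if $X$ starts from $x$, then $cX(\cdot/c)$ has the law of the
solution started from $cx$. Let $P^b(x,\cdot)$ be the law of $X(1)$ given $X(0)=x$. Let $X^0$
denote the solution started from $0$, and $T$ the first zero of the solution started from $1$. Put
\[
s_k=\Theta(t_k),\quad \Delta_k=s_{k+1}-s_k,\quad
\rho_k=\frac{X(s_k)}{\Delta_k}=\frac{y(t_k)}{\sigma\Theta(1/n)},\quad
\rho_k^+=\frac{X(s_{k+1})}{\Delta_k}=e^{a_2/n}\rho_{k+1}.
\]
Given the past up to $t_k$, the variable $\rho_k^+$ has exactly the law $P^b(\rho_k,\cdot)$.

When $a_2$ and $a_3$ are known, estimating $a_1$ is the same as estimating $b$. Let
$F(x,x')=\arctan(c_0w(x)(x'-x))$, where $c_0=c_0(\alpha,\BB)>0$ is given by Lemma \ref{l4}, and let
$m_b(x)=\int F(x,x')P^b(x,dx')$. Define $\hat b_n$ as a minimum point on $\BB$ of $|\Psi_n|$, where
\[
\Psi_n(b):=\sum_{k<n}w(\rho_k)\big[F(\rho_k,\rho_k^+)-m_b(\rho_k)\big].
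\]

\begin{theorem}\label{t1}
(i) There is a constant $C$ such that, for all large $n$, all $u>0$ and every estimator $\tilde b$,
even one that uses $a_2$ and $a_3$,
\[
\inf_{\bar b\le b\le\bar b+1/r_n}\PP_b\{r_n|\tilde b-b|\le u\}\le C\sqrt u .
\]
(ii) The sequences $r_n(\hat b_n-\bar b)1_{\Omega_0}$ and $n^{1/\alpha-1/2}(\hat b_n-\bar b)$ are
tight.
\end{theorem}

The next estimator uses none of $a_2,a_3,\va$. Let $N_n(u)=\#\{k<n:y(t_k)\le u/n\}$. Let $K_n$ be
the set of even $k\le n-2$ with $x_0/2\le y(t_k)\le2x_0$, and put
$D_k=n^{1/\alpha}y(t_k)^{-\beta}[y(t_{k+2})-2y(t_{k+1})+y(t_k)]$. Define
\[
\hat\theta_n:=1-\log_2\frac{N_n(2)}{N_n(1)},\qquad
\hat\sigma_n:=\frac{\log\big(|K_n|^{-1}\sum_{k\in K_n}\cos D_k\big)}{2\cos(\pi\alpha/2)},\qquad
\hat a_{1,n}:=\hat\sigma_n\frac{\Gamma(\alpha-\hat\theta_n)}{\Gamma(1-\hat\theta_n)} .
\]
An estimator is set to zero when its formula is undefined. The statistic $\hat\sigma_n$ is a
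version of the realized Laplace transform of \cite{TT12}.

\begin{theorem}\label{t2}
The sequences $n^{\theta/2}(\hat\theta_n-\theta)1_{\Omega_0}$ and
$n^{\theta/2}(\hat a_{1,n}-\sigma\bar b)1_{\Omega_0}$ are tight. In particular $\hat a_{1,n}$ has
the optimal rate when $\theta>\theta_*$.
\end{theorem}

Put $c_b=\sin(\pi\theta)/(\pi\,\EE T^{\theta-1})$. Let $\ell$ be the local time of $X$ at zero,
normalized so that $\EE\ell(t)=c_bt^\theta/\theta$ when $X(0)=0$, and put
$L(t)=\int_0^te^{-\theta a_2s}d\ell(\Theta(s))$. Then $\{L(1)>0\}=\Omega_0$ almost surely. Let
$i(x)$ be the Fisher information of $b\mapsto P^b(x,\cdot)$ at $\bar b$, and let $\PP^n_b$ be the
law of the sample.

\begin{theorem}\label{t3}
Suppose that $\theta>\theta_*$ and that $a_2,a_3$ are known. Then
$J:=\int_0^\infty i(x)x^{-\theta}dx\in(0,\infty)$. There are statistics $\Lambda_n$ such that, for
every bounded sequence $(u_n)$,
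\begin{equation}\label{2.3}
\log\frac{d\PP^n_{\bar b+u_n/r_n}}{d\PP^n_{\bar b}}=u_n\Lambda_n-\frac{u_n^2}2JL(1)+o_p(1).
\end{equation}
They converge stably in law to $\sqrt{JL(1)}\,\mathcal N$, where $\mathcal N$ is an independent
standard normal variable. Moreover, there is an estimator $\check b_n$ with
$r_n(\check b_n-\bar b)=\Lambda_n/(JL(1))+o_p(1)$ on $\Omega_0$.
\end{theorem}

We have no closed form for $J$. For $\theta\le\theta_*$ we determine the rate but not the limit
experiment.

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

The positive constants $c,C$ may change from line to line and are uniform in $n$ and $b\in\BB$. Put
$\gamma=\frac12\min_{b\in\BB}[\theta(b)\wedge(1-\theta(b))]$. For finite measures let
$H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Recall that $H^2$ is jointly convex, subadditive
and weakly lower semicontinuous, and that measurable maps do not increase it. A family $(\nu^b)$ is
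differentiable in quadratic mean (DQM) at $b$, with score $S\in L^2(\nu^b)$, if
\begin{equation}\label{3.1}
\eta^{-2}\int\Big(\sqrt{d\nu^{b+\eta}}-\sqrt{d\nu^b}-\frac\eta2S\sqrt{d\nu^b}\Big)^2\to0
\qquad(\eta\to0).
\end{equation}
The following two lemmas are proved in the Appendix.

\begin{lemma}\label{l1}
For all $x\ge0$ and $b,b'\in\BB$,
\[
H\big(P^b(x,\cdot),P^{b'}(x,\cdot)\big)\le C|b-b'|\,w(x).
\]
For each $x\ge0$ the family $b\mapsto P^b(x,\cdot)$ is DQM at $\bar b$.
\end{lemma}

\begin{lemma}\label{l2}
Let $b\in\BB$, $\theta=\theta(b)$ and $\delta=(1+\theta)/2$. Then $T$ has an almost everywhere
positive density on $(0,\infty)$ and $\EE T^\gamma\le C$. The zero set of $X^0$ is the closed range
of a $\theta$-stable subordinator, and $X^0(1)$ has a density $\pi_b$ with
\[
\pi_b(x)\le Cx^{-\theta},\qquad|\pi_b(x)-c_bx^{-\theta}|\le Cx^{\delta-\theta},\qquad x>0 .
\]
\end{lemma}

We also need a standard moment bound. For predictable $\Phi$, separating the jumps of
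$\int\Phi\,dZ$ at height $u$ gives
$\PP\{\sup_{s\le t}|\int_0^s\Phi\,dZ|>u\}\le Cu^{-\alpha}\EE\int_0^t|\Phi|^\alpha ds$. If $X(0)=x$,
then $\EE X(s)\le x+bs$. Hence, for $1\le p<\alpha$,
\begin{equation}\label{3.2}
\Big\|\int_0^t\Phi\,dZ\Big\|_p\le C\Big(\EE\int_0^t|\Phi|^\alpha ds\Big)^{1/\alpha},\qquad
\Big\|\sup_{s\le t}|X(s)-x|\Big\|_p\le C(t+t^{1/\alpha}x^\beta).
\end{equation}

Write $I_n=\sum_{k<n}w(\rho_k)^2$ and $\<f\>=\int_0^\infty f(x)x^{-\theta}dx$. The next lemma is an
analogue of Jacod's approximation of diffusion local times \cite{J98}.

\begin{lemma}\label{l3}
(i) $\EE_bI_n\le Cr_n^2$ for all $b\in\BB$ with $b\ge\bar b$.

(ii) If $f$ is Borel and $|f(x)|\le C(1+x)^{-g}$ for some $g\in(1-\theta,1)$, then
$n^{-\theta}\sum_{k<nt}f(\rho_k)\to\<f\>L(t)$ in probability for each $t\le1$.

(iii) If $\theta=\theta_*$, then $I_n/r_n^2\to L(1)$ in probability.
\end{lemma}

\proof Let $\tau$ be a stopping time of $X$ and $\tau'\ge\tau$ the next zero. We estimate
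separately the terms before and after $\tau'$. Note that $c/n\le\Delta_k\le C/n$.

Suppose $\rho_k\le R$, where $R\ge1$. By scaling and $\EE T^\gamma\le C$, zero is then reached within
$CR$ further steps with conditional probability at least $1/2$. So the conditional mean number of
$k$ with $\tau\le s_k\le\tau'$ and $\rho_k\le R$ is at most $C(R\wedge n)$. Summing over dyadic $R$
gives, for $0<g<1$,
\begin{equation}\label{3.3}
\EE\Big[\sum_{\tau\le s_k\le\tau'}1_{\{\rho_k\le R\}}\Big|\mathscr F_\tau\Big]\le CR,\qquad
\EE\Big[\sum_{\tau\le s_k\le\tau'}(1+\rho_k)^{-g}\Big|\mathscr F_\tau\Big]\le Cn^{1-g}.
\end{equation}
For $s_k>\tau'$, the law of $\rho_k$ given $\mathscr F_{\tau'}$ is that of $j_kX^0(1)$, where
$j_k=(s_k-\tau')/\Delta_k$. The $m$th of the numbers $j_k$ lies between $c(m-1)$ and $Cm$, and
\begin{equation}\label{3.4}
\EE f(jX^0(1))=j^{-1}\int_0^\infty f(x)\pi_b(x/j)dx .
\end{equation}

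(i) Since $\theta(b)\le\theta$, Lemma \ref{l2} gives for $j\ge1$
\[
\EE_bw(jX^0(1))^2\le Cj^{\theta-1}\int_0^j(1+x)^{-2\beta}x^{-\theta}dx+j^{-2\beta}.
\]
These bounds add up to at most $Cr_n^2$. By \eqref{3.3}, the terms before the first zero
contribute at most $Cn^{\theta_*}$.

(ii) We may assume $f\ge0$. Fix $v\le\Theta(1)$. Put
$A_n(s)=\sum_{s_k\le s}\Delta_k^\theta f(\rho_k)$ and $B_n=A_n-\<f\>\ell$. By Lemma \ref{l2} and
dominated convergence, \eqref{3.4} is at most $C(1\wedge j^{\theta-1})$, and it equals
$(c_b\<f\>+o(1))j^{\theta-1}$ as $j\to\infty$. Since
$\Delta_k^\theta j_k^{\theta-1}=\Delta_k(s_k-\tau')^{\theta-1}$, a Riemann sum gives, uniformly on
$\{\tau'\le v\}$,
\[
\EE[A_n(v)-A_n(\tau')|\mathscr F_{\tau'}]=\<f\>c_b(v-\tau')^\theta/\theta+o(1)
=\<f\>\EE[\ell(v)-\ell(\tau')|\mathscr F_{\tau'}]+o(1).
\]
Now $\ell$ is constant on $[\tau,\tau']$ and $1-g<\theta$. So by \eqref{3.3} there are constants
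$e_n\to0$ with $|\EE[B_n(v)-B_n(\tau)|\mathscr F_\tau]|\le e_n$ for all stopping times $\tau\le v$.
Take optional projections in the identity
\[
B_n(v)^2=2\int_{[0,v]}[B_n(v)-B_n(s)]dB_n(s)+\sum_{s\le v}[B_n(s)-B_n(s-)]^2 ,
\]
where $B_n(0-)=0$. This yields
$\EE B_n(v)^2\le(2e_n+Cn^{-\theta})\EE[A_n(v)+\<f\>\ell(v)]\to0$. Thus the measures $dA_n$ converge
weakly to $\<f\>d\ell$ in probability. The claim follows because
$n\Delta_k=e^{a_2t_k}(1+O(1/n))$.

(iii) Now \eqref{3.4} with $f=w^2$ equals $(c_b+o(1))j^{\theta-1}\log j$. The second bound in
\eqref{3.3}, with $g=2\beta$, is $Cn^\theta=o(r_n^2)$. So the proof of (ii) applies to
$A_n/\log n$, with $\<f\>$ replaced by $1$. \qed

\begin{lemma}\label{l4}
If $c_0$ is small enough, then $m_{b'}(x)-m_b(x)\ge\frac12c_0(b'-b)w(x)$ for all $x\ge0$ and all
$b\le b'$ in $\BB$.
\end{lemma}

\proof Fix $x$. Put $\lambda=c_0w(x)$, $\eta=b'-b$, $f=F(x,\cdot)$ and $u=u(z)=\lambda(z-x)$. The
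generator of \eqref{2.2} is
\[
\mathscr A_bf(z)=bf'(z)+\frac{z^{\alpha-1}}{\Gamma(2-\alpha)}\int_0^\infty f''(z+v)v^{1-\alpha}dv .
\]
The integral is bounded in modulus by $C\lambda^\alpha/(1+u^+)$. Also
$z^{\alpha-1}\le x^{\alpha-1}+(u^+/\lambda)^{\alpha-1}$, $\lambda^\alpha x^{\alpha-1}\le c_0^\alpha$
and $|f'-\lambda|\le\lambda(1\wedge|u|)$. So $\psi:=\mathscr A_bf-b\lambda$ satisfies
$|\psi|\le Cc_0^\alpha+Cc_0(1\wedge|u|)^{\alpha-1}$. Start $X$ from $x$. For $t\le1$ and under both
parameters, \eqref{3.2} gives $\EE|u(X(t))|\le Cc_0$, and hence
$\|\psi(X(t))\|_2\le Cc_0^{(1+\alpha)/2}$. By Dynkin's formula,
\[
m_{b'}(x)-m_b(x)=\eta\int_0^1\EE_{b'}f'(X(t))dt+\int_0^1(\EE_{b'}-\EE_b)\psi(X(t))dt .
\]
The first term is at least $\eta\lambda(1-Cc_0)$. By scaling and Lemma \ref{l1}, the two laws of
$X(t)$ are at Hellinger distance at most $C\eta w(x/t)\le C\eta w(x)$. The Cauchy-Schwarz
inequality therefore bounds the second term by $C\eta w(x)c_0^{(1+\alpha)/2}$. As $\alpha>1$, the
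lemma follows. \qed

\noindent{\it Proof of Theorem \ref{t1}.} (i) For two Markov chains with the same initial state,
the squared Hellinger distance between the path laws is at most the expected sum of the one-step
squared distances, averaged over the two laws \cite[Proposition 2.1]{C23}. So Lemmas \ref{l1} and
\ref{l3}(i) give, for $b\in\BB$ with $b\ge\bar b$,
\[
H^2(\PP^n_{\bar b},\PP^n_b)\le C(b-\bar b)^2(\EE_{\bar b}I_n+\EE_bI_n)\le Cr_n^2(b-\bar b)^2 .
\]
We may assume $u\le1/9$. Put $b_j=\bar b+3ju/r_n$ for the integers $0\le j<u^{-1/2}$. The events
$\{r_n|\tilde b-b_j|\le u\}$ are disjoint, so one of them has $\PP_{\bar b}$-probability at most
$\sqrt u$. Its $\PP_{b_j}$-probability is at most
$\sqrt u+H(\PP^n_{\bar b},\PP^n_{b_j})\le C\sqrt u$.

(ii) The function $\Psi_n$ is continuous by Lemma \ref{l1}. By Lemma \ref{l4},
\[
\tfrac12c_0I_n|\hat b_n-\bar b|\le|\Psi_n(\hat b_n)-\Psi_n(\bar b)|\le2|\Psi_n(\bar b)| .
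\]
The sum $\Psi_n(\bar b)$ is a martingale whose predictable quadratic variation is at most $CI_n$.
Lenglart's inequality gives, for all $r,R>0$,
\[
\PP\{r|\hat b_n-\bar b|>R^2,\ R^{-1}\le I_n/r^2\le R\}\le C/R .
\]
For $\theta\ge\theta_*$, Lemma \ref{l3}(ii),(iii) show that $I_n/r_n^2$ has a positive finite limit
on $\Omega_0$. For $\theta<\theta_*$, use Lemma \ref{l3}(i) and the bound
$I_n\ge cn^{\theta_*}(1+\sup_{t\le1}y(t))^{-2\beta}$. Off $\Omega_0$ the path is almost surely
bounded away from zero, so $I_n/n^{\theta_*}$ has a positive finite limit there. Taking $r=r_n$ on
$\Omega_0$ and $r=n^{\theta_*/2}$ off $\Omega_0$ proves both claims. \qed

\noindent{\it Proof of Theorem \ref{t2}.} Put $l_n=1/(n\sigma\Theta(1/n))$, which tends to
$1/\sigma$, and let $f=1_{[0,2l_n]}-2^{1-\theta}1_{[0,l_n]}$. Then $\<f\>=0$ and
$N_n(2)-2^{1-\theta}N_n(1)=\sum_{k<n}f(\rho_k)$. By \eqref{3.4} and Lemma \ref{l2},
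\[
|\EE f(jX^0(1))|\le C(1\wedge j^{\theta-1-\delta}),\qquad
\EE|f(jX^0(1))|\le C(1\wedge j^{\theta-1}).
\]
The first bound is summable because $\delta>\theta$. Together with \eqref{3.3} it shows that the
conditional mean of $\sum_{k<m<n}f(\rho_m)$, given the past up to $t_k$, is bounded by $C$. Hence
\[
\EE\Big[\Big(\sum_{k<n}f(\rho_k)\Big)^2\Big]\le C\,\EE\sum_{k<n}|f(\rho_k)|\le Cn^\theta .
\]
By Lemma \ref{l3}(ii) and monotonicity, $N_n(1)/n^\theta$ has a positive limit on $\Omega_0$. This
proves the claim for $\hat\theta_n$.

Since $\sigma\bar b=\sigma G(-\theta)$, it remains to show $\hat\sigma_n-\sigma=O_p(n^{-1/2})$. Fix
$p\in(1\vee\alpha^2/2,\alpha)$, and condition on the past up to $t_k$ with $k\in K_n$. For
$t_k\le t\le t_{k+2}$, \eqref{3.2} gives
\[
\EE|y(t)^\beta-y(t_k)^\beta|^\alpha\le C\,\EE|y(t)-y(t_k)|^p\le Cn^{-p/\alpha}.
\]
The constant $a_1$ cancels in $D_k$. So by \eqref{1.1} and \eqref{3.2}, $D_k$ differs in $L^1$ from
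$a_3\va n^{1/\alpha}[z_0(t_{k+2})-2z_0(t_{k+1})+z_0(t_k)]$ by at most
$C(n^{-1}+n^{-p/\alpha^2})\le Cn^{-1/2}$. The conditional mean of $\cos D_k$ is therefore
$\exp\{2\sigma\cos(\pi\alpha/2)\}+O(n^{-1/2})$. The centred terms are bounded martingale
differences, and $\liminf|K_n|/n>0$ by the right continuity of $y$ at $0$. The claim follows. \qed

\noindent{\it Proof of Theorem \ref{t3}.} We pass from DQM to LAMN by the usual route for Markov
models; compare \cite{HJL}. Let $S(x,\cdot)$ be a jointly measurable version of the score of
$P^b(x,\cdot)$ at $\bar b$. It has mean zero and variance $i(x)$. Lemma \ref{l1} gives
$i\le Cw^2$, and Lemma \ref{l4} gives $i\ge cw^2$ because $F$ is bounded. Since $2\beta>1-\theta$,
we get $0<J<\infty$, and Lemma \ref{l3}(ii) applies to every function bounded by $Cw^2$.

Let $\EE_k$ denote conditional expectation given the past up to $t_k$. Put
$\xi_k=S(\rho_k,\rho_k^+)/r_n$ and $\Lambda_n=\sum_{k<n}\xi_k$. Apply Lemma \ref{l3}(ii) to $i$ and
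to $\int S^21_{\{|S|>R\}}dP^{\bar b}(x,\cdot)$, and let $R\to\infty$. For each $e>0$ we obtain, in
probability,
\begin{equation}\label{3.5}
\sum_{k<nt}\EE_k\xi_k^2\to JL(t),\qquad\sum_{k<n}\EE_k\big[\xi_k^21_{\{|\xi_k|>e\}}\big]\to0 .
\end{equation}
Let $R_e(x)$ be the supremum over $0<|\eta|\le e$ of the quantity in \eqref{3.1} for the family
$P^b(x,\cdot)$. Then $R_e\le Cw^2$, and $\<R_e\>\to0$ as $e\to0$ by dominated convergence. Write the
$k$th one-step likelihood ratio in \eqref{2.3} as $(1+U_k/2)^2$ with $U_k\ge-2$. Then $-\EE_kU_k$ is
the one-step squared Hellinger distance. For fixed $e$ and large $n$,
\[
\EE_k(U_k-u_n\xi_k)^2\le Cr_n^{-2}R_e(\rho_k),\qquad
\Big|\EE_kU_k+\frac{u_n^2}4\EE_k\xi_k^2\Big|\le Cr_n^{-2}\big(R_e+\sqrt{iR_e}\big)(\rho_k).
\]
Sum over $k$, apply Lemma \ref{l3}(ii) and let $e\to0$. With \eqref{3.5} and Lenglart's inequality
this gives
\[
\sum U_k=u_n\Lambda_n-\tfrac14u_n^2JL(1)+o_p(1),\quad \sum U_k^2=u_n^2JL(1)+o_p(1),\quad
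\max|U_k|=o_p(1).
\]
Expanding $2\log(1+U_k/2)$ proves \eqref{2.3}.

By \cite[Theorem IX.7.28]{JS03}, the stable convergence follows from \eqref{3.5}, provided that
$\sum_{k<nt}\EE_k[\xi_k(N(t_{k+1})-N(t_k))]\to0$ in probability for every bounded martingale $N$.
In the filtration of $z_0$, such an $N$ is purely discontinuous. It is thus an $L^2$ limit of square
integrable martingales of integrable variation, and by the Cauchy-Schwarz inequality it suffices to
treat one of these. The part of the sum with $|\xi_k|\le e$ then has $L^1$ norm at most $e$ times
the mean variation. The other part tends to zero by \eqref{3.5} and the Cauchy-Schwarz inequality.

For $\check b_n$ we use Le Cam's construction \cite[Chapter 6]{LY00}. Put
$j=\lceil\frac12\hat\theta_n\log_2n\rceil$, and round $G(-\hat\theta_n)$ to a multiple $b'$ of
$2^{-j}$. Let $\check b_n$ be the vertex of the parabola that interpolates the log likelihood at
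$b'-2^{-j}$, $b'$ and $b'+2^{-j}$. By Theorem \ref{t2}, on $\Omega_0$ and outside an event of
arbitrarily small probability, $(j,b')$ lies in a deterministic set of bounded cardinality on which
$2^j/r_n$, $r_n/2^j$ and $r_n|b'-\bar b|$ are bounded. So \eqref{2.3} holds at the three random
points, and the last assertion follows. \qed

\section{Appendix}

Put $W(s)=\EE_bT^{-s}$ and $M(s)=\EE_bX^0(1)^{-s}$. In this section $\theta=\theta(b)$. The function
$W$ is a shifted Bernstein-gamma function in the sense of \cite{PS18}, and identities of the type
\eqref{4.1} appear in \cite{ABCPSV}. We need bounds on their dependence on $b$.

\begin{lemma}\label{l5}
The function $W$ is analytic and has no zeros in $\mathrm{Re}\,s>-\theta$. The zero set of $X^0$ is
the closed range of a $\theta$-stable subordinator, and
\begin{equation}\label{4.1}
M(s)=\frac{\sin\pi\theta}{W(s)\sin\pi(s+\theta)},\qquad-\theta<\mathrm{Re}\,s<1-\theta .
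\end{equation}
Uniformly for $b$ in a neighbourhood of $\BB$ and $s=u+it$ with $-\gamma\le u\le2$,
\begin{equation}\label{4.2}
\log|W(s)|=-\big[\tfrac\pi2(\alpha-1)+o(1)\big]|t|\quad(|t|\to\infty),\qquad
|\partial_b^k\log W(s)|\le C|s|\quad(k=1,2).
\end{equation}
\end{lemma}

\proof Put $\phi=G-b$. In the clock $\int dt/X(t)$, and up to $T$, the process $\log X$ is a L\'evy
process $\xi$ with $\EE e^{-s\xi(1)}=e^{s\phi(s)}$ for $s\ge0$. This is the Lamperti representation
computed in \cite{BDMZ}; the exponent can be read from
$\mathscr A_bx^{-s}=s\phi(s)x^{-s-1}$. The mean of $\xi(1)$ is $-\phi(0)<0$, and
$T=\int_0^\infty e^{\xi(v)}dv<\infty$. The moment recursion for exponential functionals
\cite{CPY,BY05} says that $W(s)<\infty$ and $W(s+1)=\phi(s)W(s)$ for $s\ge0$. As $W$ is log-convex
and $W(0)=1$, the Bohr-Mollerup argument gives
\begin{equation}\label{4.3}
W(s)=\lim_{N\to\infty}G(N)^s\prod_{j=0}^{N-1}\frac{\phi(j)}{\phi(j+s)} .
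\end{equation}
By \eqref{2.1}, $\mathrm{Re}\,\phi(s)\ge\phi(\mathrm{Re}\,s)>0$ when $\mathrm{Re}\,s>-\theta$. On
each smaller closed half-plane, Stirling's and Cauchy's formulas give $\phi(s)\sim s^{\alpha-1}$ and
\[
|(\log\phi)''(s)|\le C(1+|s|)^{-2},\qquad|(\phi^{-k})'(s)|\le C(1+|s|)^{-\alpha}\quad(k=1,2).
\]
So the logarithm of the product in \eqref{4.3} converges locally uniformly in
$\mathrm{Re}\,s>-\theta$. The Mellin transform of a positive measure is singular at its abscissa of
convergence, so \eqref{4.3} equals $\EE T^{-s}$ on this whole half-plane. Comparing
$\sum_j(\log\phi)'(s+j)$ with an integral, we get
\[
(\log W)'(s)=\log\phi(s)+O\big((1+|s|)^{-1}\big).
\]
Hence $\partial_t\log|W(u+it)|=-\arg\phi(u+it)+o(1)$, which proves the first part of \eqref{4.2}.
The second part follows from
\[
\partial_b^k\log W(s)=\sum_{j\ge0}\big[\phi(j+s)^{-k}-\phi(j)^{-k}\big],\qquad k=1,2,
\]
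since the $j$th term is bounded by $C|s|(1+j)^{-\alpha}$.

The zero set of $X^0$ is closed, because $X^0$ has no negative jumps and no jumps from zero. It is
regenerative and scale invariant. So it is the closed range of a subordinator with Laplace exponent
$\lambda^{\theta'}$ for some $\theta'\in[0,1]$; see \cite[Chapters 2--3]{B99}. Let $1+O$ be its
first point in $[1,\infty)$. By the Markov property and scaling, $O$ has the law of $X^0(1)T$ with
independent factors. Since $T<\infty$ and $X^0\not\equiv0$, we have $0<\theta'<1$. Then $O$ has the
overshoot density $\pi^{-1}\sin(\pi\theta')v^{-\theta'}(1+v)^{-1}$. Let $0<u<1$. We have
$\EE O^u<\infty$ if and only if $u<\theta'$, while $0<\EE X^0(1)^u<\infty$. Also $\EE T^u<\infty$
if and only if $u<\theta$, because $W(s)=W(s+1)/\phi(s)$ has a pole at $-\theta$. Thus
$\theta'=\theta$, and $\EE O^{-s}=M(s)W(s)$ is \eqref{4.1}. \qed

\noindent{\it Proof of Lemma \ref{l2}.} By \eqref{4.1} and \eqref{4.2}, both $W$ and $M$ decay
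exponentially on vertical lines. So $\log T$ and $\log X^0(1)$ have real analytic densities, which
are therefore positive almost everywhere. Also $\EE T^\gamma=W(-\gamma)\le C$. The inversion formula
$\pi_b(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,s=0}M(s)x^{s-1}ds$ gives $\pi_b(x)\le C/x$. Move the line
to $\mathrm{Re}\,s=1-\theta+\delta$. The only pole crossed is $1-\theta$, and it contributes
$c_bx^{-\theta}$. The remaining integral is at most $Cx^{\delta-\theta}$. These two estimates, used
for $x\ge1$ and $x\le1$ respectively, give $\pi_b(x)\le Cx^{-\theta}$. \qed

\noindent{\it Proof of Lemma \ref{l1}.} Write $\eta=b'-b$. For $0\le t<1$ and $x>0$, let
$Q^b((t,x),\cdot)$ be the law of $X(1)$ given $X(t)=x$, restricted to the paths without a zero in
$[t,1]$. Then
\[
P^b(x,\cdot)=Q^b((0,x),\cdot)+R^b(x,\cdot),
\]
where $R^b(x,\cdot)$ is the law of $(1-xT)X^0(1)$ restricted to $\{xT\le1\}$, with $T$ and $X^0$
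independent. For $x=0$ the first term is absent. The proof has five steps.

{\bf Step 1.} We show that $R^b(x,\cdot)$ is DQM and that
\begin{equation}\label{4.4}
H\big(R^b(x,\cdot),R^{b'}(x,\cdot)\big)\le C|\eta|(1+x)^{-1/2}\le C|\eta|w(x).
\end{equation}
Let $f_b$ and $g_b$ be the densities of $\log T$ and $\log X^0(1)$. Invert $W$ on the lines
$\mathrm{Re}\,s=-\gamma$ and $\mathrm{Re}\,s=1$, and $M$ on the lines $\mathrm{Re}\,s=\pm\gamma$. By
Lemma \ref{l5}, for $k=0,1,2$ and $b$ in a neighbourhood of $\BB$,
\[
|\partial_b^kf_b(v)|\le C(e^{v}\wedge e^{-\gamma v}),\qquad|\partial_b^kg_b(v)|\le Ce^{-\gamma|v|}.
\]
We use Glaeser's inequality \cite{G63} in the following form. If $\varphi\ge0$ and
$|\varphi'|,|\varphi''|\le A$ on $[b-e,b+e]$, where $e\le1$, then
$\varphi'(b)^2\le2A\varphi(b)/e$. To see this, apply Taylor's formula with the increment
$-e\varphi'(b)/A$. It follows that
\[
\big(\sqrt{f_{b'}}-\sqrt{f_b}\big)^2(v)\le C\eta^2(e^v\wedge e^{-\gamma v}),\qquad
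\big(\sqrt{g_{b'}}-\sqrt{g_b}\big)^2(v)\le C\eta^2e^{-\gamma|v|}.
\]
The integral of $e^v\wedge e^{-\gamma v}$ over $\{xe^v\le1\}$ is at most $C/(1+x)$. So the measures
with densities $f_b(v)g_b(v')1_{\{xe^v\le1\}}$ satisfy the bound \eqref{4.4}. They are DQM by
dominated convergence, since $f_b$ and $g_b$ are positive almost everywhere. The measure
$R^b(x,\cdot)$ is their image under a fixed map. Measurable maps preserve DQM \cite{LY88}, and for
finite measures this follows by normalization. Both claims follow.

{\bf Step 2.} We construct a stopping time that does not depend on $b$. Fix $0<h\le1$. Let $X_b$ be
the solution of \eqref{2.2} started from $1$, and $\underline X$ the one with $b=0$, all driven by
the same $Z$. Define
\[
\kappa(s)=\min\Big\{1-\frac sh,\ 2\inf_{v\le s}\underline X(v)-1\Big\},\qquad
\zeta(s)=h^{1/\alpha}\kappa(s)^2 .
\]
As there are no negative jumps, $\kappa$ is continuous. It decreases from $1$ and reaches $0$ at a
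time $\tau_0\le h$. Up to $\tau_0$ we have $X_b\ge\underline X\ge1/2$, because their difference
solves a linear equation with positive source term and positive stochastic exponential.

Fix a function $0\le\chi\le1$ with smooth square root, equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. Using independent uniform variables, mark each jump of $Z$ of size $z$ at a time
$s<\tau_0$ with probability $\chi(z/\zeta(s))$. Marks occur at rate $c_\chi\zeta(s)^{-\alpha}$ for a
constant $c_\chi>0$. Let $\tau$ be the first marked time. We claim that, uniformly in $h$,
\begin{equation}\label{4.5}
\tau<\tau_0\ \text{a.s.},\qquad\EE\kappa(\tau)^{-m}\le C_m\ \ (m\ge1),\qquad
\PP\{\tau>ch\}\ge1/2 .
\end{equation}
Let $0<e<1/2$, $\lambda=e^{-2/\alpha}$ and $\varphi(z)=1+\exp\{-\lambda(z-\frac12-e)\}$. Then
$\mathscr A_0\varphi(z)=\lambda^\alpha z^{\alpha-1}(\varphi(z)-1)\le C\lambda^\alpha\varphi(z)$. So
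$\exp\{-C\lambda^\alpha s\}\varphi(\underline X(s))$ is a supermartingale. When $\kappa$ first equals
$2e$, we have $\varphi(\underline X)\le2$. By the maximal inequality, $\underline X$ reaches
$(1+e)/2$ within a further time $he^2$ with probability at most $C\exp\{-\lambda e/2\}$. If it does
not, then $\kappa$ stays in $(e,2e]$ during that time, and the integrated marking rate is at least
$ce^{2-2\alpha}$. Hence
\[
\PP\{\text{no mark before $\kappa$ reaches }e\}\le
C\exp\{-e^{1-2/\alpha}/2\}+\exp\{-ce^{2-2\alpha}\}.
\]
Both powers of the small number $e$ are negative, so the first two claims in \eqref{4.5} follow.
While $\kappa\ge1/2$, the marking rate is at most $C/h$. Thus
$\PP\{\tau\le ch\}\le\PP\{\kappa(ch)<1/2\}+Cc$, and the third claim follows from \eqref{3.2} for
small $c$.

{\bf Step 3.} Let $\nu^b$ be the law of $(\tau,X_b(\tau))$. We show that it is DQM and that
\begin{equation}\label{4.6}
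\int(1+z)\big(\sqrt{d\nu^{b'}}-\sqrt{d\nu^b}\big)^2(ds,dz)\le C\eta^2h^{2\beta}.
\end{equation}
By the compensation formula, the jump of $Z$ at $\tau$ is $\zeta(\tau)U$, where $U$ is independent
of $\mathscr F_{\tau-}$ and has a density $\omega(u)$ proportional to $\chi(u)u^{-1-\alpha}$. So
\begin{equation}\label{4.7}
X_b(\tau)=Y_b+Y_b^\beta\zeta(\tau)U,\qquad Y_b:=X_b(\tau-)\ge1/2 .
\end{equation}
Before $\tau$, all jumps of $Z$ are at most $2$. So on $[0,\tau)$ the process $X_b$ agrees with the
solution of an equation driven by $Z$ with its jumps above $2$ removed, in which $z^\beta$ is
changed below $1/2$ to a smooth function with bounded derivatives. That solution is continuously
differentiable in $b$ \cite[Section V.7]{P05}. Its derivative solves the linearized equation with
source term $ds$ and initial value $0$. The driving process has all moments, so the
Burkholder and Gronwall inequalities on $[0,h]$ give $\|Y_b\|_m\le C_m$ and
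$\|\partial_bY_b\|_m\le C_mh$ for every $m$.

Given $\mathscr F_{\tau-}$, \eqref{4.7} is a smooth location-scale family. Its score $S_b$ satisfies
\[
|S_b|\le C|\partial_bY_b|\,\zeta(\tau)^{-1}\big(1+U|\omega'/\omega|(U)\big).
\]
Since $\int u(1+u|\omega'/\omega|)^2\omega\,du<\infty$, H\"older's inequality and \eqref{4.5} give
\[
\EE[S_b^2(1+X_b(\tau))]\le Ch^{2-2/\alpha}=Ch^{2\beta}.
\]
Integrate the derivative of the square root of the conditional density from $b$ to $b'$, and then
use the convexity of $H^2$. This proves \eqref{4.6}. The conditional family is DQM, and the
conditional value of the quantity in \eqref{3.1} is at most
$C\zeta(\tau)^{-2}[\eta^{-2}(Y_{b+\eta}-Y_b)^2+(\partial_bY_b)^2]$. This is bounded in $L^2$, hence
uniformly integrable. So the joint law of $X_b(\tau)$ and the noise before $\tau$ is DQM, and so is
its image $\nu^b$.

{\bf Step 4.} We iterate the construction. For a state $(t,x)$, put $\rho=x/(1-t)$ and
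$h=1\wedge(2\rho)^{-1}$. Let $K_b((t,x),\cdot)$ be the law of $(t+x\tau,xX_b(\tau))$. The ratio
$\rho$ is itself a Markov chain, whose next value is
\[
\rho'=\rho X_b(\tau)/(1-\rho\tau),\qquad\text{with }\rho\tau\le1/2 .
\]
Put $V(\rho)=\rho^\gamma\wedge\rho^{-2\beta}$. In this step we show that
\begin{equation}\label{4.8}
K_b^mV\le C\exp\{-cm\}V,\qquad m\ge0 .
\end{equation}
For $\rho\le1/2$ we have $h=1$ and $\rho'\le\rho X_b(\tau)/(1-\rho)$. By It\^o's formula and Fatou's
lemma,
\[
\EE X_b(\tau)^\gamma\le1-\gamma[G(-\gamma)-b]\,\EE\int_0^\tau X_b(s)^{\gamma-1}ds\le1-c .
\]
The last inequality uses $G(-\gamma)-b\ge c$, \eqref{4.5} and \eqref{3.2}. For $\rho\ge1/2$ we have
$\rho\tau=\tau/(2h)$. As $\rho\to\infty$, the variable $X_b(\tau)\ge1/2$ tends to $1$ in
probability. So \eqref{4.5} gives $\EE(\rho'/\rho)^{-2\beta}\le1-c$ for large $\rho$. Since $V\le1$,
there is therefore a compact interval $E\subset(0,\infty)$ such that
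\[
K_bV\le(1-c)V+1_E .
\]
In particular, the chain started from $\rho$ ever visits $E$ with probability at most $CV(\rho)$.
From any point of $E$, it exceeds any prescribed level in one step with probability bounded below.
This follows from \eqref{4.5} and \eqref{4.7}, because $U$ is unbounded. So at each visit to $E$ the
chain leaves $E$ for ever with probability at least $c$. Hence
$V_0:=\sum_{m\ge0}K_b^m1_E\le CV$. Then
$K_b(V+V_0)\le(1-c)V+V_0\le(1-c')(V+V_0)$ for some $c'>0$, and \eqref{4.8} follows.

{\bf Step 5.} We complete the proof. The process has no zero during one step of the chain, so
$Q^b=K_bQ^b$ by scaling and the strong Markov property. The total mass of $Q^b((t,x),\cdot)$ is
$\PP\{\rho T>1\}\le C(1\wedge\rho^\gamma)$. Also
$1\wedge(\rho')^\gamma\le2(1\wedge\rho^\gamma)(1+X_b(\tau))$. So \eqref{4.6} gives
\begin{equation}\label{4.9}
H^2(K_bQ^b,K_{b'}Q^b)\le C\int(1\wedge(\rho')^\gamma)\big(\sqrt{dK_{b'}}-\sqrt{dK_b}\big)^2
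\le C\eta^2V(\rho).
\end{equation}
Fix $x>0$ and put $\mu_m^{b'}=K_{b'}^mQ^b((0,x),\cdot)$. Then $\mu_0^{b'}=Q^b((0,x),\cdot)$. By
convexity, \eqref{4.8} and \eqref{4.9},
\[
H^2(\mu_m^{b'},\mu_{m+1}^{b'})\le C\eta^2\exp\{-cm\}V(x).
\]

Next, $\mu_m^{b'}$ converges weakly to $Q^{b'}((0,x),\cdot)$. To see this, realize the chain as
$(\tau_m,X(\tau_m))$ along one solution $X$ with parameter $b'$, whose first zero is $T'$. The times
$\tau_m$ increase to $1\wedge T'$. Indeed, if the limit were smaller, the maximal step lengths
$X(\tau_m)\wedge\frac12(1-\tau_m)$ would be bounded below. This is impossible by the third claim in
\eqref{4.5} and the conditional Borel-Cantelli lemma. If $T'<1$, then $X(\tau_m)\to0$ and the mass
of $Q^b((\tau_m,X(\tau_m)),\cdot)$ tends to zero. If $T'>1$, then $X(\tau_m)\to X(1)>0$ almost
surely, and this measure tends to the point mass at $X(1)$ by \eqref{3.2}. Finally
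$\PP\{T'=1\}=0$.

Since $V\le Cw^2$, the triangle inequality and lower semicontinuity now give
\begin{equation}\label{4.10}
H\big(\mu_m^{b'},Q^{b'}((0,x),\cdot)\big)\le C\exp\{-cm\}|\eta|w(x),\qquad m\ge0 .
\end{equation}
The case $m=0$, together with \eqref{4.4}, proves the inequality of the lemma.

For DQM, take $b=\bar b$. By Step 3 the kernels $K_{b'}$ are DQM from every state, and
$H(K_{b'},K_b)\le C|\eta|$ uniformly in the state. By dominated convergence, the joint law of $m$
steps is DQM. Fixed kernels preserve DQM, and so do sums, a sum being the image of a disjoint union.
Hence $b'\mapsto\mu_m^{b'}+R^{b'}(x,\cdot)$ is DQM at $\bar b$, where it equals
$P^{\bar b}(x,\cdot)$. Call its score $S_m$. By \eqref{4.10}, this family is within Hellinger
distance $C\exp\{-cm\}|\eta|$ of $P^{b'}(x,\cdot)$. So $(S_m)$ is a Cauchy sequence in
$L^2(P^{\bar b}(x,\cdot))$, and its limit satisfies \eqref{3.1} for the family $P^{b'}(x,\cdot)$.
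\qed

\end{document}
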